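# Condition Number Thresholds for Intrinsic Riemannian Algorithms on Square and Tall Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rewriting an orthogonally constrained problem as an unconstrained problem on the Stiefel manifold $St(n,r)$ discards the normal component of the gradient. We show that this can raise the query complexity from logarithmic to exponential. The objectives considered are strongly convex in the ambient space, with condition number at most $\kappa$ and a feasible unconstrained minimizer. An algorithm is called intrinsic if it sees only the restriction of the objective to the manifold. For $r=n$ and bounded third derivatives, intrinsic algorithms find the minimizer with polynomially many queries when $\kappa<2$, and need $e^{\Omega(n)}$ queries when $\kappa>2$. For $n\ge1000r$ the threshold is $3$: a new randomized algorithm uses polynomially many Riemannian gradients when $\kappa<3$, and $e^{\Omega(r^2)}$ queries are needed when $\kappa>3$. The lower bounds allow randomization and Riemannian derivatives of all orders. In contrast, logarithmically many Euclidean gradients at feasible points suffice whenever $\kappa\le5$.

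**Index Terms**—Orthogonal Constraints, Stiefel Manifold, Trust Region Algorithm, Oracle Complexity, Lower Bound.

## I. Introduction

CONSIDER the problem

$$\min_{X\in\mathbb R^{n\times r}}f(X)\quad s.t.\ X^TX=I_r,\tag{I.1}$$

where $1\le r\le n$ and $n\ge2$. Its feasible set is the Stiefel manifold $M=St(n,r)$. Procrustes problems, eigenvalue computations and independent component analysis all take this form [2], [3].

Ding et al. [1] treat (I.1) as an unconstrained problem on $M$, with the aim of lowering its computational cost, and solve it by a nonmonotone adaptive trust region algorithm (NATRAM). Their global result concerns stationarity. Their R-linear and superlinear rates assume a positive definite Riemannian Hessian. This assumption fails at a maximizer of $f$ on the compact manifold $M$, so it can only hold locally.

We ask how far these rates can be made global, for NATRAM or for any other algorithm built on the same reformulation. We give the algorithm favorable hypotheses that can hold globally: $f$ is strongly convex on $\mathbb R^{n\times r}$ with condition number at most $\kappa$, and its unconstrained minimizer lies on $M$.

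Methods for (I.1) are usually divided into feasible and infeasible ones; the landing method [6] is of the second kind. Our question needs a finer division. NATRAM and the Riemannian trust region, Newton and quasi-Newton methods [2], [4] are *intrinsic*, meaning that their iterates depend only on $f|_M$. Projected gradient and multiplier correction methods [5] are feasible too, but they also use the normal component of $\nabla f$.

The closest earlier results concern projected gradient methods on nonconvex sets. Projection onto a closed set at most doubles the distance to a point of that set, as used in [7]. In our setting this gives the contraction factor $2(\kappa-1)/(\kappa+1)$, and hence convergence for $\kappa<3$. Barber and Ha [8] and Liu and Barber [9] give geometric convergence conditions for such iterations, which in [9] are also necessary. None of these iterations is intrinsic.

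Known lower bounds address other questions. The NP-hardness results [10], [11] apply equally to all algorithms, and the bounds of [12] concern geodesically convex problems in negative curvature. We know of no earlier bound that separates intrinsic algorithms from other feasible ones.

Table I lists our results. The task is to find a feasible point within distance $\varepsilon\in(0,1]$ of the minimizer, with probability at least $3/4$. The number $\rho$ bounds the third derivative of $f$. The lower bounds hold for all sufficiently large $r$, with $c>0$ and $\rho$ depending only on $\kappa$.

**TABLE I: Query complexity under Assumption 1**

| Information | Shape | Range | Number of queries | Theorem |
|---|---|---|---|---|
| Intrinsic | any | $\kappa<2$ | $O\big(r(r+\rho^2)(2-\kappa)^{-3}\log(2r/\varepsilon)\big)$ | III.1 |
| Intrinsic | $r=n$ | $\kappa>2$ | at least $e^{cn}$ | IV.1 |
| Intrinsic | $n\ge1000r$ | $\kappa<3$ | $O\big(r^3(3-\kappa)^{-3}+\log(1/\varepsilon)\big)$ | III.2 |
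| Intrinsic | any | $\kappa>3$ | at least $e^{cr^2}$ | IV.2 |
| Intrinsic | any | $\kappa\le5$ | $e^{O(r^2)}\log(2/\varepsilon)$ | III.3 |
| $\nabla f$ at points of $M$ | any | $\kappa\le5$ | $O(\log(2r/\varepsilon))$ | III.3 |

## II. Preliminary Preparation

Subsection A defines the problem class and the algorithms covered by the lower bounds. Subsection B collects the geometry that we need. Subsection C states the two algorithms that attain the thresholds.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. Higher derivatives carry the induced multilinear norm.

### A. Intrinsic Algorithms

**Assumption 1.** The function $f$ is $C^2$ on $\mathbb R^{n\times r}$, satisfies $I\preceq\nabla^2f\preceq\kappa I$ everywhere, and has $\nabla f(U)=0$ for some $U\in M$.

**Assumption 2.** The function $f$ is $C^3$ and $\|\nabla^3f\|\le\rho$ everywhere.

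The strong convexity constant is normalized to one by scaling. Algorithms may know $\kappa$ and $\rho$. Assumption 1 implies

$$\tfrac12\|X-U\|^2\le f(X)-f(U)\le\tfrac\kappa2\|X-U\|^2,\qquad\|\nabla f(X)\|\le\kappa\|X-U\|.\tag{II.1}$$

**Definition II.1.** An *intrinsic algorithm* queries points $X\in M$, adaptively and possibly at random. At each query it receives the germ of $f|_M$ at $X$, and it has no other access to $f$. It outputs a point of $M$.

Thus two objectives that agree near $X$ on $M$ give the same answer at $X$. The answer determines the value and all Riemannian derivatives at $X$, for any metric and retraction chosen by the algorithm. NATRAM is intrinsic, with exact or quasi-Newton Hessians and with any random restart scheme.

### B. Standard Results in Riemannian Geometry

As in [1], we give $M$ the Frobenius metric. Write $\operatorname{sym}K=(K+K^T)/2$. At $X\in M$ the gradient splits into orthogonal tangent and normal parts,

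$$\nabla f(X)=\operatorname{grad}f(X)+XS,\qquad S=\operatorname{sym}(X^T\nabla f(X)).\tag{II.2}$$

Geodesics satisfy $\ddot X=-X\dot X^T\dot X$ [3]. Hence, for tangent $\xi$,

$$\langle\operatorname{Hess}f(X)[\xi],\xi\rangle=\nabla^2f(X)[\xi,\xi]-\langle S,\xi^T\xi\rangle.\tag{II.3}$$

The normal part of $X-U$ is $XD$, where

$$D=I-\operatorname{sym}(X^TU)=\tfrac12(X-U)^T(X-U)\succeq0.\tag{II.4}$$

We write $\operatorname{polar}(Z)$ for an orthonormal polar factor of $Z$. It is a nearest point to $Z$ in $M$. Projection onto a spectral norm ball truncates the singular values.

### C. Two Intrinsic Algorithms

The first algorithm uses the usual gradient and negative curvature steps of second-order trust region methods [15].

> **Algorithm 1** (for $\kappa<2$)
>
> **Input:** $X\in M$, $\eta=2-\kappa$, $\Theta=\rho+18\sqrt r$.
>
> **Step 1.** Compute $g=\operatorname{grad}f(X)$ and a unit eigenvector $\xi$ for the least eigenvalue of $\operatorname{Hess}f(X)$.
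>
> **Step 2.** Replace $X$ by the point of least value among $\operatorname{Exp}_X(-g/\Theta)$ and $\operatorname{Exp}_X(\pm\eta\xi/\Theta)$. Return to Step 1.

For $\kappa>2$, local search can be trapped. Fix $J\in M$, let $U=J(I-2e_1e_1^T)$, and let $f$ be the quadratic centered at $U$ with curvature $1$ along $Je_1e_1^T$ and curvature $\kappa$ on the orthogonal complement. At $J$ we have $\operatorname{grad}f=0$ and $S=2e_1e_1^T$. By (II.3), $\operatorname{Hess}f(J)\succeq(\kappa-2)I$.

The second algorithm therefore keeps an auxiliary matrix $Z$ inside the spectral unit ball. It obtains its queries by randomly dilating a contraction to a point of $M$. On average, the Riemannian gradients at these points reveal the missing matrix $S$ up to an error bounded in the semidefinite order.

Let $n\ge2r$, $\eta=3-\kappa$ and $\|Z\|_2<1$. Take a thin singular value decomposition $Z=Y\operatorname{diag}(s_j)O^T$. Let $c_j\in[0,1)$ solve $s_j=c_j(1+c_j^2)/2$, and put

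$$A=Y\operatorname{diag}(c_j)O^T,\quad Q=I-A^TA,\quad N=I-YY^T,\quad\tau=\frac{72\operatorname{tr}Q}{n-r}.\tag{II.5}$$

Then $Q\succ0$ and $Z=A-\frac12AQ$. Draw $W$ uniformly from $\{W\in M:Y^TW=0\}$, and set

$$\begin{aligned}X&=A+WQ^{1/2}\in M,\\ \hat\Lambda&=(AQ^{-1/2}W^T-I)\operatorname{grad}f(X),\\ V&=(\hat\Lambda-A)(I+\tfrac12Q)+\tfrac12N\hat\Lambda+(\tfrac\eta2-\tau)A.\end{aligned}\tag{II.6}$$

> **Algorithm 2** (for $\kappa<3$ and $n\ge1000r$)
>
> **Input:** $\varepsilon$, $\eta=3-\kappa$, $\zeta=\eta/(832r)$, $T=\lceil\zeta^{-3}\rceil$, $\gamma=\zeta^2/33$, $Z_0=0$.
>
> **Step 1.** For $k=0,\dots,T-1$, compute $X_k,V_k$ from $Z_k$ by (II.5) and (II.6). Let $Z_{k+1}$ be the projection of $Z_k+\gamma V_k$ onto $\{Z:\|Z\|_2\le1-\zeta\}$.
>
> **Step 2.** Choose $X$ uniformly from $X_0,\dots,X_{T-1}$.
>
> **Step 3.** Apply $X\leftarrow\operatorname{polar}(X-\frac12\operatorname{grad}f(X))$ a total of $\lceil2\log_2(1/\varepsilon)\rceil$ times, and output $X$.

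The constants have not been optimized.

## III. The Convergence

This section proves the upper bounds in Table I.

### A. Global Convergence for $\kappa<2$

For $r<n$, the test directions in the next lemma are those used for rank-deficient points in low-rank optimization [16].

**Lemma III.1.** Suppose that Assumption 1 holds with $\eta=2-\kappa>0$. Let $X\in M$, with $\det X=\det U$ if $r=n$. Then either $\|\operatorname{grad}f(X)\|\ge\frac\eta4\|X-U\|$, or $\operatorname{Hess}f(X)$ has an eigenvalue at most $-\eta/2$.

*Proof:* Suppose that the first alternative fails, so that $X\ne U$. Strong convexity, (II.2) and (II.4) give

$$\langle S,D\rangle=\langle\nabla f(X)-\operatorname{grad}f(X),X-U\rangle\ge(1-\tfrac\eta4)\|X-U\|^2=(2-\tfrac\eta2)\operatorname{tr}D.$$

We claim that $D/\operatorname{tr}D$ is a convex combination of matrices $\xi^T\xi$ with unit tangent vectors $\xi$.

*Case 1:* $r<n$. Take $\xi=wz^T$, where $w$ is a unit vector with $X^Tw=0$ and $z$ runs through an orthonormal eigenbasis of $D$.

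*Case 2:* $r=n$. Since $X^TU\in SO(n)$, its real normal form expresses $D$ as a nonnegative combination of rank-two orthogonal projectors $z_1z_1^T+z_2z_2^T$. Take $\xi=X(z_1z_2^T-z_2z_1^T)/\sqrt2$.

In both cases some $\xi$ satisfies $\langle S,\xi^T\xi\rangle\ge2-\eta/2$. Now apply (II.3). ■

**Theorem III.1.** Suppose that Assumptions 1 and 2 hold with $\kappa<2$. A deterministic intrinsic algorithm finds $X\in M$ with $\|X-U\|\le\varepsilon$ in

$$O\big(r(r+\rho^2)(2-\kappa)^{-3}\log(2r/\varepsilon)\big)$$

queries.

*Proof:* Along a unit speed geodesic, the geodesic equation gives $\|\ddot X\|\le1$ and $\|\dddot X\|\le3$. Also $\|\nabla f\|\le4\sqrt r$ on $M$. The second and third derivatives of $f$ along the geodesic are therefore bounded by $2+4\sqrt r$ and $\rho+6+12\sqrt r$. Both bounds are at most $\Theta$.

Start Algorithm 1 in the connected component of $U$. In the first alternative of Lemma III.1, the gradient step decreases $f$ by at least

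$$\frac{\|g\|^2}{2\Theta}\ge\frac{\eta^2}{32\Theta}\big(f(X)-f(U)\big).$$

In the second alternative, one of the eigenvector steps decreases $f$ by at least

$$\frac\eta4\Big(\frac\eta\Theta\Big)^2-\frac\Theta6\Big(\frac\eta\Theta\Big)^3=\frac{\eta^3}{12\Theta^2}.$$

Since $f-f(U)\le4r$ on $M$, each iteration multiplies $f(X)-f(U)$ by at most $1-\eta^3/(48r\Theta^2)$. The bound follows from (II.1).

If $r<n$, then $M$ is connected. If $r=n$, run the algorithm once in each component and return the result of lower value. ■

### B. Global and Local Convergence for $\kappa<3$

In this subsection Assumption 1 holds with $\eta=3-\kappa>0$. Put

$$\phi(X)=f(X)-\tfrac12\|X-U\|^2,\qquad G=\nabla\phi.$$

Then $0\preceq\nabla^2\phi\preceq(2-\eta)I$ and $G(U)=0$. Cocoercivity of the gradient of a smooth convex function gives

$$\tfrac12\|G(X)\|^2\le\langle G(X),X-U\rangle.\tag{III.1}$$

In the next three lemmas, $Z$ is fixed, the notation is that of (II.5) and (II.6), and expectations are over $W$. Note that $\mathbb EW=0$. Define

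$$\bar G=\mathbb E\,G(X),\qquad\Gamma=Q^{-1/2}\,\mathbb E[W^TG(X)],\qquad\Lambda=U-\bar G+A\Gamma.$$

**Lemma III.2.** The matrix $\Gamma$ is symmetric, and $0\preceq\Gamma\preceq(2-\eta)I$. Moreover, with $S$ as in (II.2),

$$\mathbb E\hat\Lambda=\Lambda+R,\qquad R=\mathbb E[WQ^{1/2}S].\tag{III.2}$$

*Proof:* For each orthogonal $r\times r$ matrix $O'$, the matrices $WO'$ and $W$ have the same law. Thus $\mathbb E\phi(A+WO'Q^{1/2})$ does not depend on $O'$. Differentiating at $O'=I$ shows that $\mathbb E[W^TG(X)]Q^{1/2}=Q^{1/2}\Gamma Q^{1/2}$ is symmetric.

For a unit vector $w$, put $z=Q^{1/2}w$ and $X'=A+W(I-2ww^T)Q^{1/2}$. The pair $(X,X')$ is exchangeable and $X-X'=2Wwz^T$. Hence

$$\mathbb E\langle G(X)-G(X'),X-X'\rangle=4z^T\Gamma z,\qquad\|X-X'\|^2=4\|z\|^2.$$

The bounds on $\nabla^2\phi$ now give the bounds on $\Gamma$.

Finally, $\operatorname{grad}f(X)=X-U+G(X)-XS$. With $\bar S=\mathbb ES$, we obtain

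$$\begin{aligned}\mathbb E[W^T\operatorname{grad}f(X)]&=Q^{1/2}(I+\Gamma-\bar S),\\ \mathbb E\operatorname{grad}f(X)&=A-U+\bar G-A\bar S-R.\end{aligned}$$

On substitution into (II.6), the unknown $\bar S$ cancels and (III.2) follows. ■

**Lemma III.3.** With $H=\Lambda-U$,

$$\langle(\Lambda-A)(I+\tfrac12Q),U-Z\rangle\ge\tfrac\eta2\|A-U\|^2+\tfrac14\|NH\|^2+\tfrac7{64}\|Q\|^2.\tag{III.3}$$

*Proof:* After the change of variable $X\mapsto XO$, we may assume $O=I$. Then $Q=\operatorname{diag}(q_j)$, where $q_j=1-c_j^2$, and $s_j=c_j(1-q_j/2)$.

Expanding $\mathbb E\|G(X)-\bar G-WQ^{1/2}\Gamma\|^2\ge0$ gives

$$\mathbb E\|G(X)\|^2\ge\|\bar G\|^2+\|Q^{1/2}\Gamma\|^2.$$

Take expectations in (III.1). Using $\bar G=A\Gamma-H$ and Lemma III.2, we get

$$\begin{aligned}\tfrac12\|\bar G\|^2+\tfrac12\|Q^{1/2}\Gamma\|^2&\le\langle\bar G,A-U\rangle+\langle\Gamma,Q\rangle\\&=-\langle H,A-U\rangle+\tfrac12\langle\Gamma,Q+(A-U)^T(A-U)\rangle\\&\le\langle\Lambda-A,U-A\rangle+\tfrac12\langle\Gamma,Q\rangle-\tfrac\eta2\|A-U\|^2.\end{aligned}\tag{III.4}$$

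Next we eliminate $\Gamma$. Let $h_{ij}$ be the entries of $Y^TH$. Since $\Gamma$ is symmetric,

$$\|\bar G\|^2+\|Q^{1/2}\Gamma\|^2=\|NH\|^2+\sum_{i,j}\big[(c_i\Gamma_{ij}-h_{ij})^2+q_j\Gamma_{ij}^2\big].$$

Because $c_i,q_j\in[0,1]$, each summand with $i\ne j$ is at least

$$q_j\big[(c_i\Gamma_{ij}-h_{ij})^2+(c_i\Gamma_{ij})^2\big]\ge\tfrac12q_jh_{ij}^2.$$

For $i=j$, maximizing over $\Gamma_{jj}$ gives

$$q_j\Gamma_{jj}-(c_j\Gamma_{jj}-h_{jj})^2-q_j\Gamma_{jj}^2\le\tfrac14q_j^2+q_jc_jh_{jj}-q_jh_{jj}^2.$$

Summing these bounds and using $\|NHQ^{1/2}\|\le\|NH\|$, we obtain

$$\langle\Gamma,Q\rangle-\|\bar G\|^2-\|Q^{1/2}\Gamma\|^2\le\tfrac14\|Q\|^2+\langle AQ,H\rangle-\tfrac12\|HQ^{1/2}\|^2-\tfrac12\|NH\|^2.$$

Together with (III.4), this yields

$$\tfrac\eta2\|A-U\|^2+\tfrac14\|NH\|^2\le\langle\Lambda-A,U-A\rangle+\tfrac12\langle AQ,H\rangle+\tfrac18\|Q\|^2-\tfrac14\|HQ^{1/2}\|^2.\tag{III.5}$$

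Since $A-Z=\frac12AQ$, the first two terms on the right add up to

$$\langle\Lambda-A-\tfrac12AQ,U-Z\rangle+\tfrac14\|AQ\|^2.$$

The $j$-th columns of $U$ and $Z$ have norms $1$ and $s_j$. Hence the $j$-th column of $H$ satisfies

$$\|H_j\|^2=\|\Lambda_j-Z_j\|^2+1-s_j^2-2\langle\Lambda_j,U_j-Z_j\rangle.$$

Dropping the first square, we bound the right side of (III.5) by

$$\langle(\Lambda-A)(I+\tfrac12Q),U-Z\rangle-\sum_j\big[\tfrac14q_j(1-s_j^2)-\tfrac14c_j^2q_j^2-\tfrac18q_j^2\big].$$

Finally, $1-s_j^2=2q_j-\frac54q_j^2+\frac14q_j^3$. The bracket therefore equals $q_j^2(2-q_j+q_j^2)/16$, which is at least $7q_j^2/64$. ■

**Lemma III.4.** If $n\ge1000r$, then

$$\langle\mathbb EV,U-Z\rangle\ge\tfrac\eta4\,\mathbb E\|X-U\|^2,\qquad\|\mathbb EV\|\le19\sqrt r.$$

If also $\|Z\|_2\le1-\zeta$ with $0<\zeta\le1$, then $\|V\|\le33\sqrt{r/\zeta}$.

*Proof:* Put $\Delta=\mathbb E\|X-U\|^2$. Then

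$$\Delta=2r-2\langle A,U\rangle=\|A-U\|^2+\operatorname{tr}Q.$$

We have $NR=R$, and each column of $W$ is a uniform unit vector in the range of $N$. Thus $\mathbb E\|Q^{1/2}W^TR\|^2=\|R\|^2\operatorname{tr}Q/(n-r)$. Apply the Cauchy–Schwarz inequality to $\|R\|^2=\mathbb E\langle Q^{1/2}W^TR,S\rangle$ and use $\|S\|\le3\|X-U\|$. This gives

$$\|R\|^2\le\frac{9\Delta\operatorname{tr}Q}{n-r}=\frac{\tau\Delta}8.\tag{III.6}$$

Since $NZ=0$, the contribution of $R$ to $\langle\mathbb EV,U-Z\rangle$ is at least

$$-2\|R\|\|NU\|\ge-\tfrac14\|NU\|^2-\tfrac12\tau\Delta.$$

We also have

$$\tfrac12\langle N\Lambda,U-Z\rangle=\tfrac12\|NU\|^2+\tfrac12\langle NH,NU\rangle\ge\tfrac14\|NU\|^2-\tfrac14\|NH\|^2.$$

Adding both bounds to (III.3) gives

$$\langle\mathbb EV,U-Z\rangle\ge\tfrac\eta2\|A-U\|^2+\tfrac7{64}\|Q\|^2-\tfrac12\tau\Delta+(\tfrac\eta2-\tau)\langle A,U-Z\rangle.$$

Now $\langle A,U-Z\rangle=\frac32\operatorname{tr}Q-\frac12\|Q\|^2-\frac12\Delta$. This lies between $\operatorname{tr}Q-\frac12\Delta$ and $\frac32\operatorname{tr}Q-\frac12\Delta$. Consequently,

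$$\langle\mathbb EV,U-Z\rangle\ge\tfrac\eta4\Delta+\tfrac7{64}\|Q\|^2-\frac{108(\operatorname{tr}Q)^2}{n-r}\ge\tfrac\eta4\Delta,$$

because $(\operatorname{tr}Q)^2\le r\|Q\|^2$ and $108/999<7/64$.

For the norm bounds, (II.6) gives $\|V\|\le2\|\hat\Lambda\|+3\sqrt r$, and likewise for the means. We have $\|\bar G\|\le4\sqrt r$ and $\|A\Gamma\|\le2\sqrt r$, and (III.6) gives $\|R\|\le\sqrt r$. Hence $\|\mathbb E\hat\Lambda\|\le8\sqrt r$.

If $s_j\le1-\zeta$, then $2q_j\ge1-s_j^2\ge\zeta$. Hence $\|\hat\Lambda\|\le6\sqrt r\,(1+\sqrt{2/\zeta})\le15\sqrt{r/\zeta}$. ■

**Lemma III.5 (Local Convergence).** Let $X\in M$ satisfy $\|X-U\|\le1$, and put $X^+=\operatorname{polar}(X-\frac12\operatorname{grad}f(X))$. Then $\|X^+-U\|^2\le\frac12\|X-U\|^2$.

*Proof:* Write $e=\|X-U\|$ and $B=X-\frac12\operatorname{grad}f(X)$. The tangent part of $B-U$ equals that of $X-U-\frac12\nabla f(X)$, so its norm is at most $e/2$. By (II.4), the normal part has norm at most $e^2/2$.

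As in [17], $B^TB\succeq I$ implies that $X^+$ is the projection of $B$ onto the spectral unit ball. This ball is convex and contains $U$. Therefore $\|X^+-U\|^2\le(e^2+e^4)/4$. ■

**Theorem III.2 (Global Convergence).** Suppose that Assumption 1 holds with $\kappa<3$, and let $n\ge1000r$. With probability at least $3/4$, Algorithm 2 returns $X\in M$ with $\|X-U\|\le\varepsilon$. It uses

$$O\big(r^3(3-\kappa)^{-3}+\log(1/\varepsilon)\big)$$

Riemannian gradients and makes no other evaluations.

*Proof:* We use the standard telescoping argument of stochastic approximation [18]. Put $U_\zeta=(1-\zeta)U$. Then

$$\|Z_{k+1}-U_\zeta\|^2\le\|Z_k-U_\zeta\|^2-2\gamma\langle V_k,U_\zeta-Z_k\rangle+\gamma^2\|V_k\|^2.$$

Lemma III.4, applied conditionally on $Z_k$, gives

$$\mathbb E\langle V_k,U_\zeta-Z_k\rangle\ge\tfrac\eta4\mathbb E\|X_k-U\|^2-19\zeta r.$$

Summing over $k$, we obtain

$$\frac\eta{4T}\sum_{k<T}\mathbb E\|X_k-U\|^2\le19\zeta r+\frac r{2\gamma T}+\frac{33^2\gamma r}{2\zeta}\le52\zeta r=\frac\eta{16}.$$

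By Markov's inequality, the point chosen in Step 2 is within distance $1$ of $U$ with probability at least $3/4$. Lemma III.5 completes the proof. ■

### C. Convergence with the Normal Component

To measure what the reformulation loses, we compare with a simple feasible iteration that retains $S$:

$$X_k=\operatorname{polar}(Z_k),\qquad Z_{k+1}=\tfrac9{10}Z_k+\tfrac1{10}X_k-\tfrac1{15}\nabla f(X_k).\tag{III.7}$$

It carries part of the projection residual forward, as error feedback methods do [19].

**Theorem III.3.** Suppose that Assumption 1 holds with $\kappa\le5$.

(a) Iteration (III.7) satisfies $\|X_k-U\|\le2(0.995)^k\|Z_0-U\|$.

(b) A deterministic intrinsic algorithm finds $X\in M$ with $\|X-U\|\le\varepsilon$ in $e^{O(r^2)}\log(2/\varepsilon)$ queries.

*Proof:* (a) Put $z=Z_k-U$ and $x=X_k-U$. The nearest point property gives $2\langle z,x\rangle\ge\|x\|^2$, and so $\|x\|\le2\|z\|$. Write $Z_{k+1}-U=a+b$, where

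$$a=\tfrac9{10}z-\tfrac1{10}x,\qquad b=\tfrac15\big(x-\tfrac13\nabla f(X_k)\big).$$

Then $\|a\|^2\le0.81\|z\|^2-0.08\|x\|^2$ and $\|b\|\le\frac2{15}\|x\|$. It follows that

$$\|a+b\|^2\le\tfrac{11}9\|a\|^2+\tfrac{11}2\|b\|^2\le0.99\|z\|^2.$$

(b) Suppose that $\|Z_0-U\|\le d$. As long as $\|Z_k-U\|\le d$, the matrix $S$ at $X_k$ has norm at most $10d$. Choose a $(d/1000)$-net of the ball of radius $10d$ in the symmetric matrices, with at most $20001^{r(r+1)/2}$ points.

Run 600 steps of (III.7), using (II.2) and trying every net point in place of $S$ at every step. This takes $e^{O(r^2)}$ intrinsic queries. Along one branch,

$$\|Z_{k+1}-U\|\le0.995\|Z_k-U\|+d/15000.$$

On this branch $\|Z_k-U\|\le d$ throughout, and $\|X_{600}-U\|\le0.13d$. By (II.1), the endpoint of least value among all branches is within $0.13\sqrt5\,d<d/2$ of $U$. Start with $Z_0=0$ and $d=\sqrt r$, and repeat from the selected endpoint with $d$ halved. ■

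## IV. Worst-Case Examples

We now show that the constants $2$ and $3$ cannot be increased. Hiding a minimizer from a local oracle goes back to Nemirovski and Yudin [13], and hiding it by a random rotation is also standard [14]. In the examples below, the Euclidean gradient at feasible points depends on the hidden minimizer. Outside a small set, however, this dependence lies entirely in the normal component.

Let $J\in M$ consist of the first $r$ columns of $I_n$, and write $E=X-J$. The minimizer will be $U=J(I-2\Pi)$, where $\Pi$ is a uniformly random orthogonal projector of rank $k$ on $\mathbb R^r$. For all $X$,

$$\tfrac12\|X-U\|^2=\tfrac12\|E\|^2+2\langle E,J\Pi\rangle+2k.\tag{IV.1}$$

**Lemma IV.1.** For fixed $X\in M$, $r\ge3$ and $t>0$,

$$\Pr\big(\|E\Pi\|\ge\sqrt{k/r}\,\|E\|+t\big)\le e^{-(r-2)t^2/96}.$$

*Proof:* By [20, Theorem 5.17], an $L$-Lipschitz function on $SO(r)$, with Haar measure and the Frobenius distance, exceeds its mean by at least $t$ with probability at most $e^{-(r-2)t^2/(24L^2)}$.

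Write $\Pi=O\Pi_0O^T$ with $\Pi_0$ fixed. The function $O\mapsto\|EO\Pi_0\|=\|E\Pi\|$ is $2$-Lipschitz, because $\|E\|_2\le2$. Its mean square is $k\|E\|^2/r$. ■

**Lemma IV.2.** Let $f_\Pi$ be objectives and $B_\Pi\subset M$ closed sets such that $f_\Pi=f_\circ$ on $M\setminus B_\Pi$, where $f_\circ$ does not depend on $\Pi$. Suppose that $\Pr(X\in B_\Pi)\le\alpha$ for every $X\in M$. For every intrinsic algorithm with at most $T$ queries, there is a $\Pi$ such that its output on $f_\Pi$ lies in $B_\Pi$ with probability at most $(T+1)\alpha$.

*Proof:* Fix the random seed and run the algorithm on $f_\circ$. Its queries and output do not depend on $\Pi$, so they all avoid $B_\Pi$ with probability at least $1-(T+1)\alpha$. On that event, the run on $f_\Pi$ receives the same germs and has the same output. Average over the seed and then select $\Pi$. ■

**Lemma IV.3.** Let $p,\chi$ be smooth functions on $\mathbb R^{n\times r}$, with $0\le\chi\le1$ and $0\preceq\nabla^2p\preceq\ell I$, where $\ell\le2$. Let $K\ge2$, $b\ge1$ and $t_*>0$. Suppose that wherever $\chi$ is not locally constant, some $t\ge t_*$ satisfies

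$$|p|\le Kt^2,\qquad\|\nabla p\|\le Kt,\qquad\|\nabla^j\chi\|\le\frac K{bt^j}\quad(j=1,2,3).$$

Then, with $\delta=3K^2/b$,

$$-\delta I\preceq\nabla^2(\chi p)\preceq(\ell+\delta)I,\qquad\|\nabla^3(\chi p)\|\le\|\nabla^3p\|+7K^2/t_*.$$

*Proof:* Apply the product rule. The terms containing a derivative of $\chi$ have total norm at most $3K^2/b$ in the second derivative and $7K^2/(bt)$ in the third. ■

Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Our cutoffs compose $\theta$ with logarithms of functions $w=\|\mathcal PE\|^2+a$, where $\mathcal P$ is an orthogonal projection and $a\ge0$. Such a function satisfies $\|\nabla w\|\le2\sqrt w$, $\|\nabla^2w\|\le2$ and $\nabla^3w=0$. Hence, for an absolute constant $C$ and wherever $w>0$,

$$\|\nabla^j\log w\|\le Cw^{-j/2},\qquad j=1,2,3.\tag{IV.2}$$

**Theorem IV.1 (Square Matrices).** For each $\kappa>2$ there are $c,\rho,n_0>0$ with the following property. Let $r=n\ge n_0$. For every intrinsic algorithm with at most $e^{cn}$ queries, there is a $C^\infty$ function satisfying Assumptions 1 and 2 on which the output $\hat X$ obeys

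$$\Pr(\|\hat X-U\|\le1)\le e^{-cn}.$$

This holds even if the algorithm is told $\det U$.

*Proof:* Take $k=1$ and $\Pi=vv^T$. Then $J=I$, and $\det U=-1$ for every $v$. Define the orthogonal projection

$$\mathcal LX=\Pi X(I-\Pi)+(I-\Pi)X\Pi.$$

It satisfies $\mathcal LI=\mathcal LU=0$. For $X\in M$ and $a=v^TXv$, both $Xv$ and $X^Tv$ are unit vectors. Therefore

$$\|\mathcal LX\|^2=2(1-a^2),\qquad\|Ev\|^2=2(1-a).\tag{IV.3}$$

The first identity is where $r=n$ is used.

Put $\ell=\min\{2,\kappa/2\}$, so that $1<\ell<\kappa-1$. The function $2-2\sqrt{1-t^2/2}$ has second derivative $(1-t^2/2)^{-3/2}$, which equals $1$ at zero. Cut off the excess of this second derivative over $1$ outside a small interval, and integrate twice. This produces a smooth even function $\psi$ and a number $t_0\in(0,\frac12)$ such that $1\le\psi''\le\ell$ everywhere, $\psi''=1$ for $|t|\ge2t_0$, and

$$\psi(t)=2-2\sqrt{1-t^2/2}\qquad(|t|\le t_0).$$

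For $b\ge1$, define

$$\begin{aligned}p(X)&=\psi(\|\mathcal LX\|)+2v^TEv,\\ \chi(X)&=\theta\big(b^{-1}\log(\|E\|^2/9)\big),\\ F_\Pi(X)&=\tfrac12\|E\|^2+2+\chi(X)p(X),\end{aligned}\tag{IV.4}$$

with $\chi=1$ at $E=0$.

We first verify the assumptions. The nonzero Hessian eigenvalues of $p$ are $\psi''(t)$ and $\psi'(t)/t$ at $t=\|\mathcal LX\|$. Thus $0\preceq\nabla^2p\preceq\ell I$. The third derivative of $p$ is bounded independently of $n$, because $\psi$ is a smooth function of $t^2$ near zero and a quadratic polynomial for $t\ge2t_0$.

Where $\chi$ is not locally constant, we have $\|E\|\ge3$, $|p|\le2\|E\|^2$ and $\|\nabla p\|\le3\|E\|$. By (IV.2), Lemma IV.3 applies with $t=\|E\|$, $t_*=3$ and an absolute constant $K$. Choose $b$ so large that

$$\delta<1,\qquad\frac{1+\ell+\delta}{1-\delta}\le\kappa,$$

and set $f_\Pi=F_\Pi/(1-\delta)$.

Since $\|U-I\|=2$, we have $\chi=1$ near $U$. There (IV.1) gives $F_\Pi=\frac12\|X-U\|^2+\psi(\|\mathcal LX\|)$, so $\nabla f_\Pi(U)=0$. Assumptions 1 and 2 follow, with $\rho$ depending only on $\kappa$.

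Next, let

$$B_\Pi=\{X\in M:\|E\|\le3e^{b/2},\ \|Ev\|\ge t_0/2\}.$$

If $\|E\|>3e^{b/2}$, then $\chi=0$. If $X\in M$ and $\|Ev\|<t_0/2$, then (IV.3) gives $a>0$ and $\|\mathcal LX\|<t_0$. In that case $p=(2-2a)+2(a-1)=0$. Hence $F_\Pi=\frac12\|E\|^2+2$ on $M\setminus B_\Pi$, independently of $\Pi$.

Once $3e^{b/2}/\sqrt n\le t_0/4$, Lemma IV.1 gives

$$\Pr(X\in B_\Pi)\le e^{-(n-2)t_0^2/1536}\qquad(X\in M).$$

A point of $M$ within distance $1$ of $U$ has $\|E\|\le3$ and $\|Ev\|\ge1$, so it lies in $B_\Pi$. Lemma IV.2 proves the theorem for sufficiently small $c$ and large $n_0$. ■

**Theorem IV.2 (All Shapes).** For each $\kappa>3$ there are $c,\rho,r_0>0$ with the following property. Let $n\ge r\ge r_0$. For every intrinsic algorithm with at most $e^{cr^2}$ queries, there is a $C^\infty$ function satisfying Assumptions 1 and 2 on which the output obeys

$$\Pr(\|\hat X-U\|\le c\sqrt r)\le e^{-cr^2}.$$

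*Proof:* Let $b\ge2$, $\sigma=\frac12e^{-b/2}$ and $k=\lfloor\sigma^2r\rfloor$, with $r$ large enough that $k\ge1$. Define

$$\begin{aligned}p(X)&=\|E\Pi\|^2,\\ \chi(X)&=\theta\Big(1+\frac1b\log\frac{2p(X)}{\|E\|^2+k}\Big),\\ F_\Pi(X)&=\tfrac12\|X-U\|^2+\chi(X)p(X),\end{aligned}\tag{IV.5}$$

with $\chi=1$ where $p=0$. The cutoff is smooth, since it equals $1$ near each zero of $p$.

We have $0\preceq\nabla^2p\preceq2I$ and $p\le\|E\|^2+k$. Where $\chi$ is not locally constant, $p\ge e^{-b}/2$. By (IV.2), Lemma IV.3 applies with $t=\sqrt p$, $t_*=\sigma$, $\ell=2$ and an absolute constant $K$. Choose $b$ so that $\delta<1$ and $(3+\delta)/(1-\delta)\le\kappa$, and set $f_\Pi=F_\Pi/(1-\delta)$.

At $U$, the ratio inside the logarithm equals $8/5$. Hence $\chi=0$ near $U$, and $\nabla f_\Pi(U)=0$. Assumptions 1 and 2 follow, with $\rho$ depending only on $\kappa$.

Let

$$B_\Pi=\{X\in M:2p(X)\ge e^{-b}(\|E\|^2+k)\}.$$

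For $X\in M$, the equality $\|X\Pi\|=\|J\Pi\|$ gives $p(X)=-2\langle E,J\Pi\rangle$. On $M\setminus B_\Pi$ we have $\chi=1$, so (IV.1) yields

$$F_\Pi(X)=\tfrac12\|E\|^2+2k.$$

This does not depend on $\Pi$.

Membership in $B_\Pi$ implies $\|E\Pi\|\ge\sigma(\|E\|+\sqrt k)$. Since $\sqrt{k/r}\le\sigma$, Lemma IV.1 gives

$$\Pr(X\in B_\Pi)\le e^{-(r-2)\sigma^2k/96}\qquad(X\in M).$$

A point of $M$ within distance $\sqrt k$ of $U$ has $p\ge k$ and $\|E\|^2\le9k$. It therefore lies in $B_\Pi$, because $e^{-b}<1/5$. Since $k\ge\sigma^2r/2$, Lemma IV.2 proves the theorem for sufficiently small $c$ and large $r_0$. ■

In both examples $J\notin B_\Pi$. Thus $J$ is a nonglobal local minimizer whose Riemannian Hessian is a positive multiple of the identity. With overwhelming probability over $\Pi$, NATRAM behaves for exponentially many evaluations exactly as it would on a quadratic centered at $J$. The Hessian condition behind the rates in [1] holds near this wrong point.

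## V. Conclusion

For strongly convex objectives with a feasible unconstrained minimizer, we have located the condition number at which intrinsic global minimization passes from polynomial to exponential query complexity. It is $2$ on the orthogonal group, under a bound on third derivatives, and $3$ on $St(n,r)$ with $n\ge1000r$. Above these values, no choice of trust region radius, nonmonotone rule, retraction or restart scheme gives an intrinsic method a polynomial global guarantee.

For fixed $3<\kappa\le5$ and fixed accuracy, the intrinsic complexity is $e^{\Theta(r^2)}$, uniformly in $n$. It is thus exponential in the number of constraints that the reformulation removes, whereas a feasible method that keeps the normal component needs only logarithmically many queries.

We have not settled the threshold values themselves, or the range $2\le\kappa\le3$ for $r<n<1000r$. For $r=n$ and $2<\kappa\le3$, our bounds leave the complexity between $e^{\Omega(n)}$ and $e^{O(n^2)}$.

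## References

[1] X. Ding, P. Wen, X. Yi, H. Mei, Y. Qin, and Q. Luo, "Research on trust region algorithms for orthogonally constrained optimization problems," 2025.

[2] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[3] A. Edelman, T. A. Arias, and S. T. Smith, "The geometry of algorithms with orthogonality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 20, pp. 303–353, 1998.

[4] P.-A. Absil, C. G. Baker, and K. A. Gallivan, "Trust-region methods on Riemannian manifolds," *Found. Comput. Math.*, vol. 7, pp. 303–330, 2007.

[5] B. Gao, X. Liu, X. Chen, and Y. Yuan, "A new first-order algorithmic framework for optimization problems with orthogonality constraints," *SIAM J. Optim.*, vol. 28, pp. 302–332, 2018.

[6] P. Ablin and G. Peyré, "Fast and accurate optimization on the orthogonal manifold without retraction," arXiv:2102.07432, 2021.

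[7] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] R. F. Barber and W. Ha, "Gradient descent with nonconvex constraints: local concavity determines convergence," arXiv:1703.07755, 2017.

[9] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[10] Z. Lai, L.-H. Lim, and T. Tang, "Stiefel optimization is NP-hard," arXiv:2507.02839, 2025.

[11] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913, 2026.

[12] C. Criscitiello and N. Boumal, "Curvature and complexity: better lower bounds for geodesically convex optimization," arXiv:2306.02959, 2023.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606, 2017.

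[15] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, vol. 39, pp. 1–33, 2019.

[16] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[17] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, "Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods," *SIAM J. Optim.*, vol. 31, 2021.

[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, pp. 1574–1609, 2009.

[19] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proc. ICML*, 2019.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
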